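\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\Rr{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\Deltat{\widetilde{\Delta}}
\def\Tt{\widetilde{T}^\star_W(\mu)}

\title{A Short Proof of Near-Optimality for Collaborative Learning in Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits the weighted collaborative bandit model, in which each agent seeks the arm that maximizes a weighted average of the mean rewards of all agents. R\'eda, Vakili and Kaufmann showed that a phased elimination algorithm, W-CPE-BAI, solves this problem with a near-optimal exploration cost and few communication rounds. We give a short, self-contained proof of their theorem, for the same algorithm and with the same constants. The cost is controlled by two observations. A single allocation dominates the sample counts of all phases, and its size follows from a first-order optimality condition and the Cauchy--Schwarz inequality. The argument also improves the result: the factor $\log(1/\Delta'_{\min})$ that separates it from the lower bound is replaced by its square root.
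\end{abstract}

\section{Introduction}

In collaborative bandit learning, several agents explore the same arms and occasionally pool their observations through a central server. We consider the weighted model of \citet{reda2022}, with $M$ agents and $K\geq 2$ arms. A pull of arm $k$ by agent $m$ returns a fresh, independent sample $X$ from a distribution with mean $\mu_{k,m}\in[0,1]$. This distribution is $1$-sub-Gaussian, that is, $\mathbb{E}[e^{\theta(X-\mu_{k,m})}]\leq e^{\theta^2/2}$ for all $\theta\in\Rr$. A known matrix $W=(w_{j,m})\in[0,1]^{M\times M}$, whose columns sum to one, defines the \emph{mixed means}
\[
\mu'_{k,m}:=\sum_{j=1}^M w_{j,m}\,\mu_{k,j}\;.
\]
Agent $m$ has to find the arm $k^\star_m$ that maximizes $\mu'_{k,m}$, which is assumed to be unique.

The main theorem of \citet[Theorem~2]{reda2022} states that their algorithm W-CPE-BAI does so with a number of samples that is optimal, at high confidence, up to a logarithmic factor. Two features complicate the analysis. The number of samples required in a phase depends on a threshold, which itself depends on the number of samples. Moreover, the target allocation is recomputed in each phase and may move effort from one agent to another, so the last allocation does not account for all the samples drawn.

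\paragraph{Related work} The closest work is the original proof \citep[Appendix~B]{reda2022}, and we are not aware of a later simplification. It bounds the elimination time of each arm, locates the last phase in which each agent samples it, and controls the count in that phase by an induction over sets of arm--agent pairs. It then adds up the sizes of the allocations of all phases. The outcome is an implicit inequality for the random exploration cost, which is inverted with a lemma of \citet{kaufmann2021}.

Adding up the costs of the phases also produces a logarithmic factor in the analysis of \citet{fiez2019} for linear bandits. \citet{shidani2024} use W-CPE-BAI as a subroutine for regret minimization, and their bound for this subroutine keeps the factor. The confidence intervals of W-CPE-BAI come from \citet{kk2021}, and the principle of elimination goes back at least to \citet{evendar2006}.

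\paragraph{Contributions} We reprove the theorem by studying one object, the entrywise maximum $u$ of the allocations computed during a run. A rounded multiple of $u$ meets the sampling requirements of all phases at once, so the algorithm never exceeds it (Lemma~\ref{lem:counts}). The size of $u$ follows from a quadratic inequality satisfied by every optimal allocation (Lemma~\ref{lem:oracle}). The last sampling phases, the induction over sets and the inversion lemma are no longer needed, and the resulting bound is smaller (Theorem~\ref{thm:main}).

The two remaining ingredients are not new. Lemma~\ref{lem:gaps} condenses the elimination argument of \citet{reda2022}. Lemma~\ref{lem:ci} is the concentration inequality that they quote from \citet{kk2021}. We prove both, so that the only outside result we need is Ville's inequality for nonnegative supermartingales.

\paragraph{Notation} We write $[K]:=\{1,\dots,K\}$. The gaps are $\Delta'_{k,m}:=\mu'_{k^\star_m,m}-\mu'_{k,m}$ for $k\neq k^\star_m$, and $\Delta'_{k^\star_m,m}:=\min_{k\neq k^\star_m}\Delta'_{k,m}$. They lie in $(0,1]$, and $\Delta'_{\min}$ is the smallest of them. We set
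\[
L:=\log_2(8/\Delta'_{\min})\quad\text{and}\quad R:=\lceil L\rceil-1\;,\qquad\text{so that}\quad 2\leq R<L\;.
\]
For a nonnegative array $x$, the sum of its entries is $|x|$, and its $k$-th row is $x_k$. Inequalities, maxima, minima and integer parts of arrays are taken entrywise.

\section{Collaborative Best-Arm Identification}\label{sec:setting}

This section recalls the definitions of \citet{reda2022}. The \emph{exploration cost} of an algorithm is the total number of pulls made by all agents. An \emph{allocation} is an array $t\in[0,\infty)^{K\times M}$, and its precision on the mixed means is measured by
\[
V_{k,m}(t):=\sum_{j:\,w_{j,m}>0}\frac{w_{j,m}^2}{t_{k,j}}\in(0,+\infty]\;.
\]

\begin{definition}
The (relaxed) complexity of the instance $\mu$ is
\[
\Tt:=\min\left\{|t| \;:\; \forall k,m,\ V_{k,m}(t)\leq (\Delta'_{k,m})^2/2\right\}.
\]
\end{definition}

For Gaussian rewards of unit variance, positive weights $w_{m,m}$ and $\delta\leq 1/2$, an algorithm that errs with probability at most $\delta$ on every instance needs $\Tt\log(1/(2.4\delta))$ pulls in expectation \citep[Theorem~1 and Lemma~1]{reda2022}. This lower bound is only a benchmark here and plays no role in the proofs.

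\begin{definition}\label{def:beta}
For $\delta\in(0,1)$ and $N\in[1,\infty)^M$, the threshold is
\[
\beta_\delta(N):=2g_\delta+4\sum_{j=1}^M\log(4+\log N_j)\;,\qquad
g_\delta:=\min_{\lambda\in(1/2,1)}\frac{Mg_G(\lambda)+\log(KM/\delta)}{\lambda}\;,
\]
where $g_G(\lambda):=2\lambda-2\lambda\log(4\lambda)+\log\zeta(2\lambda)-\frac12\log(1-\lambda)>0$ and $\zeta$ is the Riemann zeta function.
\end{definition}

Our $g_\delta$ is the quantity $g_M(\delta/(KM))$ of the original paper. The function $\beta_\delta$ is nondecreasing in each coordinate. Taking $\lambda$ close to $1$ shows that $g_\delta\leq(1+o(1))\log(1/\delta)$ as $\delta\to0$.

\paragraph{The algorithm} W-CPE-BAI maintains sample counts $n_{k,m}(r)$, active sets $B_m(r)$ and proxy gaps $\Deltat_{k,m}(r)$. Every agent first pulls every arm once, which we record as $n_{k,m}(-1)=1$. Starting from $B_m(0)=[K]$ and $\Deltat_{k,m}(0)=1$, phase $r=0,1,\dots$ has four steps.

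\begin{enumerate}
\item[(A1)] \emph{Allocate.} Compute the oracle allocation $t(r)$, which minimizes $|t|$ subject to $V_{k,m}(t)\leq\Deltat_{k,m}(r)^2$ for all $k,m$.

\item[(A2)] \emph{Sample.} For each $k\in\bigcup_m B_m(r)$, the agents pull arm $k$ until their counts reach $n_k(r)$, a vector of smallest sum among the integer vectors $N$ such that
\begin{equation}\label{eq:requirement}
N\geq n_k(r-1)\qquad\text{and}\qquad N\geq\beta_\delta(N)\,t_k(r)\;.
\end{equation}
The counts of the other arms do not change.

\item[(A3)] \emph{Eliminate.} The server collects the empirical means $\hat\mu_{k,j}(r)$ of all samples drawn so far, and forms
\[
\hat\mu'_{k,m}(r):=\sum_{j}w_{j,m}\hat\mu_{k,j}(r)\;,\qquad
\Omega_{k,m}(r):=\sqrt{\beta_\delta(n_k(r))\,V_{k,m}(n(r))}\;.
\]
The set $B_m(r+1)$ consists of the arms $k\in B_m(r)$ such that
\[
\hat\mu'_{k,m}(r)+\Omega_{k,m}(r)\geq\max_{\ell\in B_m(r)}\left(\hat\mu'_{\ell,m}(r)-\Omega_{\ell,m}(r)\right).
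\]

\item[(A4)] \emph{Update.} If $B_m(r+1)$ contains $k$ and at least one other arm, set $\Deltat_{k,m}(r+1):=\Deltat_{k,m}(r)/2$. Otherwise keep the same value. If every $B_m(r+1)$ is a singleton, stop and output these arms.
\end{enumerate}
As in the original paper, each phase counts as one communication round.

\section{An Inequality for Oracle Allocations}\label{sec:oracle}

An optimal allocation $t$ satisfies $|t|\leq|s|$ for every feasible $s$. Since the constraints are linear in the reciprocals of the entries, it also satisfies a quadratic version of this inequality.

\begin{lemma}\label{lem:oracle}
Let $a\in(0,\infty)^{K\times M}$, and let $t$ minimize $|t|$ subject to $V(t)\leq a$. If $s$ has positive entries and $V(s)\leq a$, then
\[
\sum_{k,m}\frac{t_{k,m}^2}{s_{k,m}}\leq|s|\;.
\]
\end{lemma}

\begin{proof}
For $\varepsilon\in[0,1)$, define $t^\varepsilon:=ts/((1-\varepsilon)s+\varepsilon t)$ entrywise. Every entry of $t$ that appears in $V$ is positive, and for these entries $1/t^\varepsilon=(1-\varepsilon)/t+\varepsilon/s$. Hence $V(t^\varepsilon)=(1-\varepsilon)V(t)+\varepsilon V(s)\leq a$. As $t^0=t$ is optimal,
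\[
0\leq\frac{d}{d\varepsilon}|t^\varepsilon|\,\Big|_{\varepsilon=0}
=|t|-\sum_{k,m}\frac{t_{k,m}^2}{s_{k,m}}
\leq|s|-\sum_{k,m}\frac{t_{k,m}^2}{s_{k,m}}\;.\qedhere
\]
\end{proof}

Differentiating in the direction of a competitor is a classical device in optimal design \citep{kiefer1960}. Its use here is that the allocations of different phases can be combined through a sum of squares.

\section{A Short Analysis of W-CPE-BAI}\label{sec:analysis}

We begin with the sampling step. The next lemma is deterministic. Its proof is the usual argument for least fixed points of monotone maps \citep{tarski1955}.

\begin{lemma}\label{lem:counts}
Consider a run with finitely many phases, and let $u:=\max_r t(r)$. If $U\geq|u|$ and $b>0$ satisfy
\begin{equation}\label{eq:b}
\beta_\delta(1+bU,\dots,1+bU)\leq b\;,
\end{equation}
then the exploration cost is at most $KM+bU$.
\end{lemma}

\begin{proof}
Let $\bar n:=\lfloor 1+bu\rfloor$. Its entries lie in $[1,1+bU]$, so $\beta_\delta(\bar n_k)\,t_k(r)\leq bu_k\leq\bar n_k$ for all $k$ and $r$. We show by induction that $n(r)\leq\bar n$, which is clear for $r=-1$.

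Suppose that $n(r-1)\leq\bar n$ and that (A2) treats arm $k$ in phase $r$. Both $n_k(r)$ and $\bar n_k$ satisfy \eqref{eq:requirement}. So does their entrywise minimum, because $\beta_\delta$ is nondecreasing. Since $n_k(r)$ has the smallest sum, it equals this minimum, that is, $n_k(r)\leq\bar n_k$. The exploration cost is therefore at most $|\bar n|\leq KM+bU$.
\end{proof}

Randomness enters only through the following statement, which is proved in Appendix~\ref{app:ci}.

\begin{lemma}[after \citealp{kk2021}]\label{lem:ci}
The event
\[
\cE:=\left\{\text{in every phase $r$ and for all $k,m$},\ \ \left|\hat\mu'_{k,m}(r)-\mu'_{k,m}\right|<\Omega_{k,m}(r)\right\}
\]
has probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:gaps}
On $\cE$, the algorithm stops by the end of phase $R$ and outputs $(k^\star_m)_m$. Moreover, $\Delta'_{k,m}\leq\min(2^r,8)\,\Deltat_{k,m}(r)$ in every phase $r$ and for all $k,m$.
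\end{lemma}

\begin{proof}
On $\cE$, the upper confidence bound of $k^\star_m$ exceeds $\mu'_{k^\star_m,m}$, which exceeds every lower confidence bound of agent $m$. So $k^\star_m$ is never eliminated.

Call $(k,m)$ \emph{open} in phase $r$ if $B_m(r)$ contains $k$ and another arm. By (A4), $\Deltat_{k,m}(r)=2^{-\rho}$, where $\rho\leq r$ is the latest phase so far in which $(k,m)$ was open. By \eqref{eq:requirement} and (A1), a pair that is open in phase $r$ has $\Omega_{k,m}(r)\leq\sqrt{V_{k,m}(t(r))}\leq 2^{-r}$. We claim that
\begin{equation}\label{eq:open}
(k,m)\text{ is open in phase }r\quad\Longrightarrow\quad\Delta'_{k,m}<8\cdot2^{-r}\;.
\end{equation}
This is trivial for $r=0$. If $r\geq1$ and $k\neq k^\star_m$, then $k$ survived the comparison with $k^\star_m$ in phase $r-1$, when both pairs were open. On $\cE$, this gives
\[
\Delta'_{k,m}<2\Omega_{k,m}(r-1)+2\Omega_{k^\star_m,m}(r-1)\leq8\cdot2^{-r}\;.
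\]
The case $k=k^\star_m$ follows, since this arm has the smallest gap and another arm is active.

Every phase has an open pair, so \eqref{eq:open} forces $r<L$, that is, $r\leq R$. Applied in phase $\rho$, it gives $\Delta'_{k,m}\leq 8\Deltat_{k,m}(r)$. Finally, $\Delta'_{k,m}\leq1\leq2^r\Deltat_{k,m}(r)$.
\end{proof}

We can now state the result. With the cost bound \eqref{eq:old}, it is Theorem~2 of \citet{reda2022}.

\begin{theorem}\label{thm:main}
For any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. W-CPE-BAI returns $k^\star_m$ to every agent $m$, uses at most $\lceil\log_2(8/\Delta'_{\min})\rceil$ communication rounds, and has an exploration cost of at most
\begin{align}
&64\,\Tt\sqrt{\left\lceil\log_2(2/\Delta'_{\min})\right\rceil}\,\log(1/\delta)+o(\log(1/\delta))\label{eq:new}\\
&\qquad\leq\;32\,\Tt\log_2(8/\Delta'_{\min})\log(1/\delta)+o(\log(1/\delta))\;.\label{eq:old}
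\end{align}
The remainder is deterministic, and refers to the limit $\delta\to0$ on a fixed instance.
\end{theorem}

\begin{proof}
We work on $\cE$. By Lemma~\ref{lem:gaps}, the output is correct and there are at most $R+1=\lceil L\rceil$ phases.

Let $s$ be any allocation with positive entries such that $V_{k,m}(s)\leq(\Delta'_{k,m})^2/2$ for all $k,m$, and let $c_r:=\min(4^r,64)/2$. By Lemma~\ref{lem:gaps}, $c_rs$ is feasible in step (A1) of phase $r$. Lemma~\ref{lem:oracle}, applied to $t(r)$ and $c_rs$, gives $\sum_{k,m}t_{k,m}(r)^2/s_{k,m}\leq c_r^2|s|$. By the Cauchy--Schwarz inequality, $u=\max_r t(r)$ satisfies
\begin{equation}\label{eq:key}
|u|^2\;\leq\;|s|\sum_{k,m}\frac{u_{k,m}^2}{s_{k,m}}
\;\leq\;|s|\sum_r\sum_{k,m}\frac{t_{k,m}(r)^2}{s_{k,m}}
\;\leq\;|s|^2\sum_{r=0}^Rc_r^2
\;\leq\;32^2(R-1)\,|s|^2\;.
\end{equation}
The last step uses $c_0^2+c_1^2+c_2^2=\frac14+4+64\leq32^2$ and $c_r=32$ for $r\geq3$. The infimum of $|s|$ is $\Tt$, hence
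\[
|u|\leq U:=32\sqrt{R-1}\;\Tt\;.
\]

Let $b_\delta$ be the least $b\geq1$ that satisfies \eqref{eq:b} for this $U$. It exists, as the left-hand side of \eqref{eq:b} is $2g_\delta+4M\log(4+\log(1+bU))$. For any $\varepsilon>0$, the value $b=(2+\varepsilon)\log(1/\delta)$ satisfies \eqref{eq:b} once $\delta$ is small, so $b_\delta\leq(2+o(1))\log(1/\delta)$.

By Lemma~\ref{lem:counts}, the exploration cost is at most $KM+b_\delta U$. This proves \eqref{eq:new}, because $R-1=\lceil\log_2(2/\Delta'_{\min})\rceil$. Then \eqref{eq:old} follows from $2\sqrt{R-1}\leq R<L$.
\end{proof}

\paragraph{Discussion} W-CPE-BAI keeps its samples from one phase to the next, so it pays for the maximum of its allocations. Bounding this maximum by a sum costs a factor of order $R$, whereas the sum of squares in \eqref{eq:key} costs $\sqrt R$. This gain also matters for the constant in \eqref{eq:old}. The threshold is equivalent to $2\log(1/\delta)$, so the calculation in Appendix~B of \citet{reda2022}, as written in the arXiv version, leads to $64$ in place of $32$. Theorem~\ref{thm:main} confirms the constant that they state.

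\paragraph{On the communication cost} The phases are numbered from $0$, so a bound $r\leq L$ would allow $\lceil L\rceil+1$ rounds when $L$ is an integer. The strict inequality in the definition of $\cE$ excludes this case.

\begin{remark}
If one is free to change the threshold, Lemma~\ref{lem:counts} and the martingale argument can both be dispensed with. Use the number $\gamma_r:=2\log(4KM(r+1)^{M+2}/\delta)$ as the threshold of phase $r$. Step (A2) then reads $n_k(r)=\max(n_k(r-1),\lceil\gamma_rt_k(r)\rceil)$.

The program in (A1) can be solved separately for each arm, and $\Deltat_{k,m}(r')=\max(2^{-r'},\Deltat_{k,m}(r))$ for $r'\leq r$. For an active arm $k$, the vector $n_k(r)$ is thus a fixed function of $\Deltat_k(r)$, which takes at most $(r+1)^M$ values. Draw the reward sequences in advance and apply Hoeffding's inequality to each of these deterministic count vectors. The probability that the interval of an active arm ever fails is at most $\sum_{r\geq0}2KM(r+1)^Me^{-\gamma_r/2}=\pi^2\delta/12<\delta$.

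Lemma~\ref{lem:gaps} and \eqref{eq:key} are unchanged. This variant therefore satisfies Theorem~\ref{thm:main}, with the explicit cost bound $KM+\gamma_RU$.
\end{remark}

\section{Conclusion}

We have reproved the guarantee of W-CPE-BAI by comparing a whole run to one allocation, the entrywise maximum of its oracle allocations. The same argument shows that the algorithm is within a factor $O\big(\sqrt{\log(2/\Delta'_{\min})}\big)$ of the lower bound as $\delta\to0$. We do not claim that this factor is the smallest possible.

\appendix

\section{Proof of Lemma~\ref{lem:ci}}\label{app:ci}

We follow the method of mixtures that \citet{kk2021} use for Gaussian arms, and check that sub-Gaussian rewards suffice. We rely on the inequality of \citet{ville1939}: a nonnegative supermartingale that starts from $1$ ever reaches a level $x>0$ with probability at most $1/x$.

Fix an arm $k$, and list the pulls of the algorithm one at a time, in a fixed order within each phase. At any point of this list, let $N_j$ be the number of pulls of arm $k$ by agent $j$, and let $S_j$ be the sum of the corresponding rewards minus $N_j\mu_{k,j}$. The next pull is determined by the past. So, for any $\theta\in\Rr^M$, the process $\prod_j\exp(\theta_jS_j-\theta_j^2N_j/2)$ is a nonnegative supermartingale that starts from $1$.

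Let $\lambda$ attain the minimum in Definition~\ref{def:beta}, and set $v_i:=\frac{\lambda}{1-\lambda}e^{-4\lambda(i-1)}$ for $i\geq1$. We average this process over independent $\theta_1,\dots,\theta_M$, each with law $\sum_{i\geq1}\frac{i^{-2\lambda}}{\zeta(2\lambda)}\mathcal{N}(0,v_i)$. A Gaussian integral shows that the resulting supermartingale is $Z=\prod_jz(S_j,N_j)$, where
\[
z(S,N):=\sum_{i\geq1}\frac{i^{-2\lambda}}{\zeta(2\lambda)\sqrt{1+Nv_i}}\exp\left(\frac{v_iS^2}{2(1+Nv_i)}\right).
\]
For $N\geq1$, keep only the term $i=1+\lfloor\log(N)/(4\lambda)\rfloor$. It satisfies $\frac{\lambda}{1-\lambda}\leq Nv_i\leq\frac{\lambda e^{4\lambda}}{1-\lambda}$, and we have
\[
\frac{v_i}{1+Nv_i}\geq\frac{\lambda}{N}\;,\qquad
1+Nv_i\leq\frac{e^{4\lambda}}{1-\lambda}\;,\qquad
i\leq\frac{4+\log N}{4\lambda}\;.
\]
Therefore
\[
\log z(S,N)\geq\frac{\lambda S^2}{2N}-2\lambda\log(4+\log N)-g_G(\lambda)\;.
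\]
By Ville's inequality, with probability at least $1-\delta/(KM)$, we have $\log Z<\log(KM/\delta)$ at all times. Summing the last display over $j$ then gives $\sum_jS_j^2/N_j<\beta_\delta(n_k(r))$ at the end of every phase $r$. By the Cauchy--Schwarz inequality, for every agent $m$,
\[
\left(\hat\mu'_{k,m}(r)-\mu'_{k,m}\right)^2
=\Big(\sum_j\frac{w_{j,m}S_j}{N_j}\Big)^2
\leq V_{k,m}(n(r))\sum_j\frac{S_j^2}{N_j}
<\Omega_{k,m}(r)^2\;.
\]
A union bound over the $K$ arms completes the proof. \qed

\end{document}
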